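# Convergence Rates of Generalized Maximum Spacing Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized maximum spacing (GMSP) estimate depends on an information measure and on the order $m$ of the spacings. We determine how these two choices affect the rate of convergence. We treat the criteria $(t^\gamma-1)/\gamma$, $0\le\gamma\le1/2$, which range from the Kullback-Leibler information to the Hellinger distance. The model is assumed to contain the true distribution, to have Hellinger metric entropy $O(\eta^{-p})$, and to be such that distances from the true distribution survive grouping into cells of probability $2m/n$. For fixed $m$ the worst-case Hellinger rate over such models is $n^{-\rho}$, up to logarithmic factors, where
$$\rho=\min\Big\{\frac1{2+p},\ \frac1{2p},\ \frac{m+\gamma}{m(2+p)+p}\Big\}.$$
Thus the logarithmic criterion ($\gamma=0$) misses the minimax rate $n^{-1/(2+p)}$ by a power of $n$ at every fixed order. When the order is a sufficiently large multiple of $\log n$, the risk is bounded in terms of the local Gaussian width of the model, and the minimax rate is attained for all $p<2$. Neither bracketing nor bounded likelihood ratios are needed. For each fixed order, a polynomial gain from increasing the order already occurs in a suitable Besov ball of densities.

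*Key words and phrases:* Maximum spacing method, High order spacings, Rate of convergence, Metric entropy, Hellinger distance

*2020 AMS subject classification:* 62G07, 62G20, 62G30, 60E15

## 1 Introduction

The maximum spacing (MSP) method of Cheng and Amin (1983) and Ranneby (1984) was designed to work where the maximum likelihood (ML) method fails, notably when the likelihood is unbounded. Ranneby and Ekström (1997) replaced its logarithm by other concave functions, and Ekström (1997) allowed spacings of any order. This gives the class of generalized maximum spacing (GMSP) methods. Consistency in general models was proved by Shao and Hahn (1999) for the MSP-method and by Ekström (2001) for GMSP-methods.

It has been less clear what the generalization gains. Ranneby (1984) asked whether another information measure, for instance the Hellinger distance, can give a better method. Ekström (2001, section 3) proved consistency for the logarithm with spacings of increasing order, but remarked that no benefit of an increasing order was known for this criterion. Regular parametric models show no first-order gain from either change, because the MSP-estimator is already efficient there (Ghosh and Jammalamadaka (2001)). In such models an increasing order lets other criteria catch up with it (Ekström, Mirakhmedov and Jammalamadaka (2020)). One hint of a real advantage is the finding of Roeder (1990), from simulations, that second-order spacings are less sensitive to near ties.

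For other methods, nonparametric rates are well understood. If a model has Hellinger metric entropy $O(\eta^{-p})$, the rate $n^{-1/(2+p)}$ is attainable, and in general no faster rate is. It is attained by tests between the points of a suitable net (Le Cam (1973), Birgé (1983)), and by $\rho$-estimators built on such a net (Baraud, Birgé and Sart (2017)). The corresponding results for ML over the whole model assume entropy with bracketing (Birgé and Massart (1993), Wong and Shen (1995); see Kaji (2026) for a recent version). That assumption excludes the unbounded likelihoods for which spacings were introduced. We know of no published bounds for the risk of GMSP-estimators in terms of the size of the model.

This paper answers both questions, for models that satisfy a metric entropy bound and a resolution condition. Section 2 gives the worst-case rate, up to logarithmic factors, for each fixed order and each power criterion between the logarithm and the square root. The Hellinger criterion turns out to be better than the logarithm by a power of $n$. Section 3 shows that, for $p<2$, an order proportional to $\log n$ removes the loss of the logarithm. It also exhibits both gains in a Besov ball, where no ML-estimator exists. The proofs are in section 4.

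## 2 Rates for GMSP-estimates using spacings of fixed order

Let $\mathcal P$ be a family of probability measures on $\mathbb R$ with Lebesgue densities $f_Q$, $Q\in\mathcal P$. Let $\xi_1,\dots,\xi_n$ be i.i.d. according to $P_0\in\mathcal P$, which has density $f_0$ and distribution function $F_0$. Put $N=n+1$, and add $\xi_{(0)}=-\infty$ and $\xi_{(N)}=\infty$ to the order statistics. For $1\le m\le n/2$ define
$$W_j=(\xi_{(j)},\xi_{(j+m)}],\qquad z_j(Q)=\frac Nm\,Q(W_j),\qquad S_n(Q)=\sum_{j=0}^{N-m}\Psi(z_j(Q)).$$
Throughout the paper
$$\Psi(t)=\frac{t^\gamma-1}{\gamma},\qquad 0\le\gamma\le\frac12,$$
with $\Psi=\log$ for $\gamma=0$. When $m=1$, the choice $\gamma=0$ gives the MSP-method, and $\gamma=1/2$ is equivalent to the Hellinger criterion $-(1-\sqrt t)^2$.

A *GMSP-estimator* is any measurable $\hat P\in\mathcal P$ with $S_n(\hat P)\ge\sup_{\mathcal P}S_n-1$. Its loss is measured by $h^2(P,Q)=\int(\sqrt{f_P}-\sqrt{f_Q})^2dx$.

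Spacings cannot detect features much finer than the gaps between observations, so we also need a grouped distance. Let $Q^*$ be the image of $Q$ under $F_0$, and put
$$h_v^2(P,Q)=\frac1v\int_{\mathbb R}\Big(\sqrt{P^*(x,x+v]}-\sqrt{Q^*(x,x+v]}\Big)^2dx,\qquad v>0.$$
This is the squared Hellinger distance after grouping at the $P_0$-quantiles of levels $x+iv$, $i\in\mathbb Z$, averaged over the shift $x\in[0,v)$. Hence $h_v$ is a pseudometric and $h_v\le h$.

Two assumptions will be used.

**Assumption $A_1$:** For every $\eta>0$, $\mathcal P$ contains an $\eta$-net for $h$ with at most $\exp(K_1\eta^{-p})$ points. Here $p>0$.

**Assumption $A_2$:** With $w=2m/n$, we have $h(P_0,Q)\le K_2\,h_w(P_0,Q)+b$ for all $Q\in\mathcal P$. Here $K_2\ge1$ and $b\ge0$.

The number $b$ may depend on $n$ and acts as a bias. For densities on a bounded interval, $A_2$ holds with $K_2=1$ if each density is within distance $b/2$ of its own histogram on each of the above partitions with $v=w$.

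**Example:** Some condition like $A_2$ is necessary. Let $\mathcal P$ consist of the densities $f_0=1$ and $1+\sin 2\pi kx$ on $[0,1]$. For fixed $n$, the difference between the two values of $S_n$ tends to zero almost surely as $k\to\infty$. The Hellinger distance between the two densities does not depend on $k$.

Define
$$\rho=\min\Big\{\frac1{2+p},\ \frac1{2p},\ \frac{m+\gamma}{m(2+p)+p}\Big\}.$$
Let $L_n=1$ if exactly one of the three terms attains the minimum, and $L_n=\log n$ otherwise.

**Theorem 1** *Under assumptions $A_1$ and $A_2$, every GMSP-estimator satisfies*
$$E\,h^2(P_0,\hat P)\le C\,(n^{-2\rho}L_n+b^2),$$
*where $C$ depends only on $m,\gamma,p,K_1$ and $K_2$.*

The exponent is sharp for all values of the parameters.

**Theorem 2** *Fix $m$, $\gamma$, $p$ and $K_1>0$. There is a constant $c>0$ and, for each large $n$, a finite family $\mathcal P_n\ni P_0$ satisfying $A_1$, and $A_2$ with $K_2=2$ and $b=0$, such that every GMSP-estimator over $\mathcal P_n$ satisfies*
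$$\Pr\big\{h^2(P_0,\hat P)\ge c\,n^{-2\rho}/\log n\big\}\to1\quad\text{as }n\to\infty .$$

The first two terms of $\rho$ are those found by Birgé and Massart (1993) for ML under bracketing. The third is due to near ties. About $n\varepsilon^m$ spacings are shorter than usual by a factor $\varepsilon$. Doubling the mass of $k$ of them raises $S_n$ by about $k\varepsilon^\gamma$, and moves the distribution by only $\sqrt{k\varepsilon/n}$. Assumption $A_1$ leaves room for all these perturbations when $k$ is below about $(n/\varepsilon)^{p/(2+p)}$. The two limits on $k$ meet at
$$\varepsilon_*=n^{-2/(m(2+p)+p)},$$
and the resulting spurious gain is $n\varepsilon_*^{m+\gamma}$.

For the MSP-estimator $\rho=1/(2+2p)$. If $p<2$, each increase of the order improves the exponent of the logarithmic criterion, but no fixed order reaches $1/(2+p)$. For $p=1$, the orders $1,2,3$ give $1/4$, $2/7$, $3/10$, whereas the minimax exponent is $1/3$. More generally, for $p<2$ a fixed order gives the minimax exponent if and only if $\gamma\ge p/(2+p)$. Among the criteria considered here, only the Hellinger criterion does so for all $p<2$.

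## 3 Rates for GMSP-estimates using spacings whose order increases with the sample size

We now seek bounds whose constants do not depend on $m$. Let $\mathbb W$ be a two-sided Brownian motion, and define the local Gaussian width
$$G(\delta)=E\sup\Big\{\int(\sqrt{f_Q}-\sqrt{f_0})\,d\mathbb W:\ Q\in\mathcal P,\ h(P_0,Q)\le\delta\Big\}.$$
Widths of this kind govern least squares estimation in Gaussian noise (see Chatterjee (2014)). They depend only on the Hellinger distances within $\mathcal P$.

**Theorem 3** *Suppose that either $m\ge11\log(n+1)$ or $\gamma=1/2$. Assume $A_2$, and let $\delta_n>0$ satisfy $G(\delta)\le\sqrt n\,\delta_n\delta$ for all $\delta\ge\delta_n$. Then, for every GMSP-estimator and all $t\ge1$,*
$$\Pr\Big\{h^2(P_0,\hat P)>C\Big(\delta_n^2+b^2+\frac{m+t}n\Big)\Big\}\le e^{-t}+\frac1n,$$
*where $C$ depends only on $K_2$. In particular, if $A_1$ also holds with $p<2$, then*
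$$E\,h^2(P_0,\hat P)\le C'\big(n^{-2/(2+p)}+b^2+m/n\big),$$
*where $C'$ depends only on $p,K_1$ and $K_2$.*

The choice $m=\lceil11\log(n+1)\rceil$ does not involve the model, and the criterion is maximized over all of $\mathcal P$, without a net or a sieve.

The families in Theorem 2 are built for the purpose, so it is natural to ask whether the gap occurs in a standard model. For a dyadic interval $J\subseteq[0,1)$, let $\chi_J$ equal $1$ on the left half of $J$, $-1$ on the right half, and $0$ elsewhere. For $1/2<s<1$, let $\mathcal B_s$ be the convex family of densities on $[0,1)$ of the form
$$f=1+\sum_Ja_J\chi_J,\qquad f\ge\frac12,\qquad \|f\|_s:=\sum_J|J|^{1-s}|a_J|\le1 .$$
This is a ball in the Besov space $B^s_{1,1}$. Its members can have arbitrarily high peaks at any point, so the likelihood is unbounded for every sample. The minimax squared Hellinger risk is at least $cn^{-2s/(2s+1)}$, by Assouad's lemma applied to the densities $1+\ell^s\sum_{|J|=\ell}\pm\chi_J$ with $\ell\asymp n^{-1/(2s+1)}$.

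**Theorem 4** *Let $1/2<s<1$, and let $\hat P$ be any GMSP-estimator over $\mathcal B_s$.*

*(i) If $11\log(n+1)\le m\le n^{(2s-1)/(2s+1)}$, or if $m$ is fixed and $\gamma>1/(2s+1)$, then*
$$\sup_{P_0\in\mathcal B_s}E\,h^2(P_0,\hat P)=O\big(n^{-2s/(2s+1)}\big).$$

*(ii) If $\gamma=0$, $m$ is fixed and $s<(m+2)/(2m+2)$, then for some $c>0$ and all large $n$,*
$$\sup_{P_0\in\mathcal B_s}E\,h^2(P_0,\hat P)\ge c\,n^{-ms/(m+1-s)}(\log n)^{-6}.$$

The condition on $s$ in (ii) is equivalent to $ms/(m+1-s)<2s/(2s+1)$. Thus the MSP-estimator loses a power of $n$ on $\mathcal B_s$ when $1/2<s<3/4$. Either the Hellinger criterion or an order proportional to $\log n$ makes it minimax.

We do not determine the exact logarithmic factors in Theorems 1 and 2, and we make no claim that an increasing order gives the minimax rate when $p\ge2$.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1 and 5 and in the proof of Theorem 3 they do not depend on $m$ or $\gamma$. We discard the null set of samples for which the numbers $F_0(\xi_i)$ are not distinct points of $(0,1)$, or for which one of them is a value that $F_0$ takes more than once.

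### 4.1 Proofs of the results in section 2

We begin with some notation and three lemmas. The intervals $W_j$ will be called *windows*, and those with $1\le j\le n-m$ *interior* windows. Each point lies in at most $m$ windows. Put $d_j=z_j(P_0)$. Then $\sum_jd_j\le N$ and $Ed_j=1$. Chernoff's bound for the binomial distribution gives
$$\Pr(d_j\le x)\le(xe^{1-x})^m,\qquad0<x\le1.\tag1$$

As in van de Geer (1993) and Birgé and Massart (1993), we pass to $\bar Q=(Q+P_0)/2$. For a function $\Phi$ on $(0,\infty)$ put
$$\Delta_\Phi(Q)=\sum_j\big\{\Phi(z_j(\bar Q))-\Phi(d_j)\big\},\qquad Y_\Phi(Q)=\Delta_\Phi(Q)-E\Delta_\Phi(Q).$$
Note that $z_j(\bar Q)\ge d_j/2$. By concavity,
$$\Delta_\Psi(\hat P)\ge-1/2.\tag2$$
Given $Q$ and $Q'$, let $\nu$ be the measure with density $(\sqrt{f_{\bar Q}}-\sqrt{f_{\bar Q'}})^2$. Then $\nu(\mathbb R)\le h^2(Q,Q')$. For every interval $I$, the triangle inequality in $L^2(I)$ gives
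$$\Big|\sqrt{\bar Q(I)}-\sqrt{\bar Q'(I)}\Big|\le\sqrt{\nu(I)}.\tag3$$

Finally, let $U_{(j)}=F_0(\xi_{(j)})$. Summing the joint densities of $(U_{(j)},U_{(j+m)})$ over $j$ gives
$$E\sum_{j=1}^{n-m}\zeta(U_{(j)},U_{(j+m)})=n\,E\int_0^{1-v}\zeta(x,x+v)\,dx,\qquad v\sim\text{Beta}(m,n-m).\tag4$$

**Lemma 1** *Let $\Phi$ be concave and differentiable, with $0\le\Phi'\le\Psi'$ and $\Phi=\Psi$ on $[1/4,\infty)$. Under $A_2$,*
$$E\Delta_\Phi(Q)\le-c\,n\,h^2(P_0,Q)+C(nb^2+m),\qquad Q\in\mathcal P,$$
*where $c$ and $C$ depend only on $K_2$.*

*Proof.* The variable $v$ in (4) has a log-concave density, mean $m/n$ and standard deviation $\sigma\le m/n$. Such a density is at least $c/\sigma$ on $V=[m/n-\sigma/9,\ m/n+\sigma/9]$ (Lovász and Vempala (2007), Theorem 5.14). Put $d=Nv/m$. If $v\in V$, then $1/2\le d\le3$, so $\Phi'(d)\ge c$. Since $\Phi''\le-c$ on $(1/4,4)$, concavity gives
$$\Phi(t)-\Phi(d)\le\Phi'(d)(t-d)-c\,1_V(v)(\sqrt t-\sqrt d)^2\qquad\text{for all }t>0.$$

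Let $u(x)=\bar Q^*(x,x+v]$, $u_0(x)=P_0^*(x,x+v]$ and $O=\mathbb R\setminus[0,1-v]$. Both functions have integral $v$. Moreover $u_0=v$ on $[0,1-v]$, so $\int_Ou_0=v^2$. Therefore
$$\int_0^{1-v}(u-u_0)=\int_O(u_0-u)\le2v^2-\int_O(\sqrt u-\sqrt{u_0})^2 .$$
The last two displays, together with $d\,\Phi'(d)\le1+d$, give
$$\int_0^{1-v}\big\{\Phi(Nu/m)-\Phi(d)\big\}dx\le2v(1+d)-c\,\frac Nm\,1_V(v)\,v\,h_v^2(P_0,\bar Q).$$
Here $nE[v(1+d)]=2m+1$.

Splitting an interval of length $w$ in two shows that $wh_w^2\le vh_v^2+(w-v)h_{w-v}^2$. As $V$ is symmetric about $w/2$, it follows that $E[1_V(v)\,vh_v^2]\ge cwh_w^2$. Also $h_w(P_0,\bar Q)\ge h_w(P_0,Q)/4$, because $|\sqrt{(x+y)/2}-\sqrt x|\ge|\sqrt y-\sqrt x|/4$. By (4), the interior windows contribute at most $Cm-cnh_w^2(P_0,Q)$.

For the two other windows we use $\Phi(t)-\Phi(d)\le2\sqrt t+\log^+(1/d)$. By (1) and (3), their expected contribution is at most $C+C\sqrt n\,h(P_0,Q)$. Now apply $A_2$, and absorb the term linear in $h$ into the quadratic term. $\square$

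The windows of an arbitrary finite set $X\subset\mathbb R$ are defined as for the sample, with $\pm\infty$ adjoined. Each window has $m+1$ consecutive points as its *vertices*. For a bounded measurable function $\varphi$ of intervals, let $T_\varphi(X)$ be the sum of $\varphi$ over the windows of $X$. We write $T_\varphi$ for its value at the sample. Below, $R$ is any law on $\mathbb R^n$ with finite Kullback-Leibler information $D$ with respect to $P_0^n$.

The next lemma is a form of the transportation inequality of Marton (1996); see also Samson (2000). We include the short proof.

**Lemma 2** *Suppose that, for each sample $x$, deleting any set of points changes $T_\varphi$ by at most the sum of $c_i(x)$ over the deleted indices $i$. Put $\Sigma=\sum_ic_i^2$. Then*
$$E_RT_\varphi-ET_\varphi\le\sqrt{2D\,(E_R\Sigma+E\Sigma)}.$$

*Proof.* Deleting the coordinates in which $x$ and $y$ differ gives
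$$|T_\varphi(x)-T_\varphi(y)|\le\sum_i(c_i(x)+c_i(y))1\{x_i\ne y_i\}.$$
Construct $X\sim P_0^n$ and $Y\sim R$ one coordinate at a time. At step $i$, couple $P_0$ maximally with the conditional law $r_i\,dP_0$ of $Y_i$ given $Y_1,\dots,Y_{i-1}$.

Given the earlier pairs and all of $X$, the event $X_i\ne Y_i$ has probability $(1-r_i(X_i))_+$. Given the earlier pairs and all of $Y$, it has probability $(1-1/r_i(Y_i))_+$. Now apply the Cauchy-Schwarz inequality, the bound
$$(1-r)_+^2+r(1-1/r)_+^2\le2(r\log r-r+1),$$
and the chain rule for $D$. $\square$

Such bounds will be used in two ways. First, if $E_RT-ET\le\sigma\sqrt D$ for all $R$, then taking for $R$ the conditional law given $T-ET\ge t$ yields
$$\Pr(T-ET\ge t)\le e^{-t^2/\sigma^2}.\tag5$$
Second, suppose that $E_RT_i-ET_i\le\sigma_i\sqrt D+\beta(D+1)$ for all $R$ and $i$. Let $\iota$ be a function of the sample with at most $e^H$ values. Conditioning on each event $\{\iota=i\}$ and using the Cauchy-Schwarz inequality yields
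$$E\big[(T_i-ET_i)|_{i=\iota}\big]\le\sqrt{H\,E\sigma_\iota^2}+\beta(H+1).\tag6$$
This is the selection argument of Russo and Zou (2016).

Call a nonnegative function $\Lambda$ of intervals *subadditive* if $\Lambda(I)\le\sum_k\Lambda(I_k)$ whenever $I$ is the union of finitely many, possibly overlapping, intervals $I_k$.

**Lemma 3** *If $|\varphi|\le\Lambda$, where $\Lambda$ is bounded and subadditive, then*
$$E_RT_\varphi-ET_\varphi\le C\sqrt{D\,(E_RT_{\Lambda^2}+ET_{\Lambda^2})}.$$
*If moreover $\Lambda\le1$ and $\Lambda^2$ is subadditive, then $E_RT_\varphi-ET_\varphi\le C(\sqrt{D\,ET_{\Lambda^2}}+D)$. The constants depend only on $m$.*

*Proof.* Delete some points. Each window that disappears has a deleted vertex. Each new window is the union of the old windows inside it, and all of these have a deleted vertex. An old window lies in at most $m$ new ones. Hence Lemma 2 applies with $c_i=(m+1)\sum\Lambda(W)$, where the sum is over the windows with vertex $x_i$. Then $\Sigma\le(m+1)^4T_{\Lambda^2}$, which gives the first claim.

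For the second, apply the first with both $\varphi$ and $\Lambda$ replaced by $\Lambda^2$. Since $\Lambda^4\le\Lambda^2$, this gives $E_RT_{\Lambda^2}\le C(ET_{\Lambda^2}+D)$. Substitute this into the first claim. $\square$

**Proof of Theorem 1.** We split $\Psi$ according to the size of its argument. For $\varepsilon=1,\frac12,\frac14,\dots$ put
$$\psi_\varepsilon(t)=\Psi(\varepsilon)-\Psi\big((t\vee\tfrac\varepsilon2)\wedge\varepsilon\big),\qquad\text{so that}\qquad\Psi(t)=\Psi(t\vee1)-\sum_\varepsilon\psi_\varepsilon(t).$$
The function $\psi_\varepsilon$ takes values in $[0,\varepsilon^\gamma]$ and vanishes for $t\ge\varepsilon$. As a function of $\sqrt t$, it has Lipschitz constant at most $3\varepsilon^{\gamma-1/2}$.

Fix $\varepsilon$ and put $k=n\varepsilon^m$. Let $\eta=h(Q,Q')$ and $T=\pm\varepsilon^{-\gamma}\{\Delta_{\psi_\varepsilon}(Q)-\Delta_{\psi_\varepsilon}(Q')\}$. By (3), and since $\bar Q,\bar Q'\ge P_0/2$, we have $T=T_\varphi$ with $|\varphi|\le3\Lambda$, where
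$$\Lambda(I)=\min\Big\{1,\sqrt{N\nu(I)/\varepsilon}\Big\}\,1\{NP_0(I)<2m\varepsilon\}.$$
Both $\Lambda$ and $\Lambda^2$ are subadditive, and $T_{\Lambda^2}\le mN\eta^2/\varepsilon$ for every sample.

A point $y$ lies in an interior window with $d_j<2\varepsilon$ only if $m+1$ of the $U_{(i)}$ are within $2m\varepsilon/N$ of $F_0(y)$. This has probability at most $C\varepsilon^{m+1}$. Integrating with respect to $\nu$, we get $ET_{\Lambda^2}\le2+Ck\eta^2$. Lemma 3 therefore gives
$$E_RT-ET\le C\big(\eta\sqrt{kD}+D+1\big),\tag7$$
$$E_RT-ET\le C\eta\sqrt{nD/\varepsilon}.\tag8$$
Let $M$ be the number of $j$ with $d_j<2\varepsilon$. By (1), $EM\le Ck$. By the Cauchy-Schwarz inequality,
$$|T|\le C\eta\sqrt{nM/\varepsilon}.\tag9$$

Since $|\Delta_{\psi_\varepsilon}|\le\varepsilon^\gamma M$, the terms with $\varepsilon<\varepsilon_*$ contribute at most $Cn\varepsilon_*^{m+\gamma}$ in total to $EY_\Psi(\hat P)$.

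Now let $\varepsilon\ge\varepsilon_*$. Put $H=(n/\varepsilon)^{p/(2+p)}$, so that $H\le k$, and put $\eta_i=2^{-i}H^{-1/p}$. Let $i_*$ be the first $i\ge0$ with $\eta_i^{-p}\ge k$. Let $\pi_i$ be the first point of a fixed $\eta_i$-net from $A_1$ that is within $\eta_i$ of $\hat P$. Write $\mathcal R^2=Eh^2(P_0,\hat P)$. We bound the expected increments of $\pm\varepsilon^{-\gamma}Y_{\psi_\varepsilon}$ along the chain $P_0,\pi_0,\dots,\pi_{i_*},\hat P$.

By (6) and (7), the first increment contributes at most
$$C\big\{(\mathcal R+\eta_0)\sqrt{kH}+H\big\}\le C\big(\mathcal R\sqrt{kH}+H\big),$$
since $k\eta_0^2=\varepsilon^{m+1}H$. The pair $(\pi_{i-1},\pi_i)$ takes at most $\exp(2K_1\eta_i^{-p})$ values, and its members are within $3\eta_i$ of each other. By (6) and (8), it contributes at most
$$C\eta_i^{1-p/2}\sqrt{n/\varepsilon}=CH\,2^{i(p/2-1)}.$$
By (9) and $k\le\eta_{i_*}^{-p}$, the last increment satisfies the same bound with $i=i_*$. Hence
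$$|EY_{\psi_\varepsilon}(\hat P)|\le C\varepsilon^\gamma\big\{\mathcal R\sqrt{kH}+\Theta(\varepsilon)\big\},\qquad
\Theta(\varepsilon)=\begin{cases}H,&p<2,\\ H\{1+\log(k/H)\},&p=2,\\ H(k/H)^{1/2-1/p},&p>2.\end{cases}\tag{10}$$

The function $\Psi(t\vee1)$ is Lipschitz in $\sqrt t$ with constant $2$. Taking $\Lambda(I)=\sqrt{N\nu(I)}$ shows that it satisfies (7)-(9) with $\varepsilon=1$ and $M=N$. So it satisfies (10) with $\varepsilon=1$. When $\gamma=1/2$, the same is true of $\Psi$ itself, and no splitting is needed.

It remains to sum over $\varepsilon\in[\varepsilon_*,1]$. Since $m>p/(2+p)$, we have $\sum_\varepsilon\sqrt{kH}\le Cn^{1-1/(2+p)}$.

For $p\ne2$, the numbers $\varepsilon^\gamma\Theta(\varepsilon)$ form a geometric sequence. Its value at $\varepsilon=1$ is $n^{1-2/(2+p)}$ if $p<2$, and $n^{1-1/p}$ if $p>2$. At the other end it is of order $n\varepsilon_*^{m+\gamma}$. So its sum is at most $Cn^{1-2\rho}L_n$.

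For $p=2$ and $\gamma<1/2$, the terms are at most $C\sqrt n\,\varepsilon^{\gamma-1/2}\{1+\log(\varepsilon/\varepsilon_*)\}$, and their sum is at most $Cn\varepsilon_*^{m+\gamma}$. For $p=2$ and $\gamma=1/2$, only $\Theta(1)\le C\sqrt n\log n$ occurs.

In all cases, (2) and Lemma 1 give
$$cn\mathcal R^2\le C(nb^2+1)+EY_\Psi(\hat P)\le C\big(nb^2+n^{1-1/(2+p)}\mathcal R+n^{1-2\rho}L_n\big).$$
Since $\rho\le1/(2+p)$, the theorem follows. $\square$

The lower bounds use many small perturbations of a wrong density, one of which fits the sample unusually well. This device goes back to Birgé and Massart (1993). Here the perturbations are placed on near ties.

**Lemma 4** *Fix $m$ and $\gamma$. There are $c_0,c_1>0$ with the following property. For each $n$, let $f_0$ and $g$ be densities on $[0,1)$ with $1/2\le f_0\le2$ and $|g/f_0-1|\le2\tau$. Let $a$, $\varepsilon$ and the integer $k$ satisfy*
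$$0<a\le1,\qquad0<\varepsilon\le c_0,\qquad k\le c_0n\varepsilon^m,\qquad n\tau^2\le c_0ak\varepsilon^\gamma,$$
*and suppose that $n\tau^2\to\infty$. Let $\lambda$ be the power of two in $[8m\varepsilon/N,16m\varepsilon/N)$. For each union $B$ of at most $2k$ dyadic intervals of length $\lambda$, let $Q_B$ have density proportional to $g(1+a1_B)$. Then, with probability tending to one,*
$$\max_BS_n(Q_B)-S_n(P_0)\ge c_1ak\varepsilon^\gamma.$$

*Proof.* Represent $U_{(j)}$ as $\Gamma_j/\Gamma_N$, where the $\Gamma_j$ are partial sums of i.i.d. standard exponential variables. For $j=0,m,2m,\dots$, the events $2m\varepsilon\le\Gamma_{j+m}-\Gamma_j\le3m\varepsilon$ are independent, and each has probability at least $c\varepsilon^m$. Also $\Gamma_N/N\to1$ and $k\to\infty$. So, if $c_0$ is small, with probability tending to one there are $k$ windows with $\varepsilon\le d_j\le4\varepsilon$. The part of each in $[0,1)$ has length at most $\lambda$, so some $B$ covers all these parts.

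The normalizing constant $Z$ of this $Q_B$ satisfies $1\le Z\le1+Cak\varepsilon/n$. Put $y_j=Q_\emptyset(W_j)/P_0(W_j)$ and $r_j=Q_B(W_j)/P_0(W_j)$. Then $r_j\ge y_j/Z$ for all $j$, and $r_j=(1+a)y_j/Z$ for the $k$ chosen windows. For small $c_0$, all $y_j/Z$ lie in $[1/2,2]$. Since $\sum_jd_j^\gamma\le2N$, Taylor's formula gives
$$S_n(Q_B)-S_n(P_0)=\sum_jd_j^\gamma\Psi(r_j)\ge cak\varepsilon^\gamma-Cak\varepsilon-Cn\tau^2+\sum_jd_j^\gamma(y_j-1).$$

As in the proof of Lemma 1, $|\int_0^{1-v}(Q_\emptyset^*-P_0^*)(x,x+v]\,dx|\le2\tau v^2$. By (4), the last sum therefore has mean $O(\tau)$. Apply Lemma 3 and (5) with $\Lambda(I)=2\tau(NP_0(I)/m)^\gamma$, for which $T_{\Lambda^2}\le8N\tau^2$. This shows that the sum is $O_P(\sqrt n\,\tau)=o_P(n\tau^2)$. Since $\varepsilon\le\sqrt{c_0}\,\varepsilon^\gamma$, the first term dominates when $c_0$ is small. $\square$

**Proof of Theorem 2.** Let $\varepsilon_0\le c_0$ be a small constant. Choose $\varepsilon$, $a$ and $k_1$ from a row of the following table that corresponds to the minimum in $\rho$.

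| $\rho$ | $\varepsilon$ | $a$ | $k_1$ |
|---|---|---|---|
| $1/(2+p)$ | $\varepsilon_0$ | $1$ | $n^{p/(2+p)}$ |
| $1/(2p)$ | $\varepsilon_0$ | $n^{-1/p}$ | $n$ |
| $(m+\gamma)/(m(2+p)+p)$ | $\varepsilon_*$ | $1$ | $n\varepsilon_*^m$ |

In each row $k_1(a^2k_1\varepsilon/n)^{p/2}\le1$ and $ak_1\varepsilon^\gamma\asymp n^{1-2\rho}$. Put $k=\lfloor k_1/\log n\rfloor$, and define $\tau$ by $n\tau^2=c_0ak\varepsilon^\gamma$. Then $\tau^2\asymp n^{-2\rho}/\log n$.

Let $f_0=1$ on $[0,1)$, and let $g$ equal $1+\tau$ on $[0,\frac12)$ and $1-\tau$ on $[\frac12,1)$. Let $\mathcal P_n$ consist of $P_0$ and all the $Q_B$ of Lemma 4. Direct computation gives
$$h(Q_\emptyset,Q_B)\le\eta:=Ca\sqrt{k\varepsilon/n}.$$
If $\varepsilon_0$ is small and $n$ is large, then $\eta\le\tau/10$. Both $h(P_0,Q_\emptyset)$ and $h_w(P_0,Q_\emptyset)$ equal $(1+o(1))\tau/2$. Hence $h(P_0,Q_B)$ and $h_w(P_0,Q_B)$ lie in $[\tau/3,2\tau/3]$ for all $B$. This proves $A_2$ with $K_2=2$ and $b=0$.

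To verify $A_1$, note that one point is a net at radii above $\tau$, and two points are a net at radii above $\eta$. Since $\tau\to0$, only radii below $\eta$ remain. For these it suffices that
$$\eta^p\log|\mathcal P_n|\le C\eta^pk\log n\le C(\log n)^{-p/2}\to0.$$

By Lemma 4, with probability tending to one, some $Q_B$ has $S_n(Q_B)>S_n(P_0)+1$. On this event $\hat P\ne P_0$, and so $h(P_0,\hat P)\ge\tau/3$. $\square$

### 4.2 Proofs of the results in section 3

The constants in Lemma 3 grow with $m$, because each observation affects $m+1$ windows. The next lemma shows that these effects almost cancel.

**Lemma 5** *Let $\Phi$ be twice continuously differentiable on $(0,\infty)$, with $|\Phi'(t)|\le Lt^{-1/2}$ and $|\Phi''(t)|\le Lt^{-3/2}$. There is an absolute constant $C$ such that, for all $m$, $Q$, $Q'$ and $t>0$,*
$$\Pr\big(|Y_\Phi(Q)-Y_\Phi(Q')|\ge t\big)\le2\exp\Big(-\frac{t^2}{CL^2n\,h^2(Q,Q')}\Big).$$

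*Proof.* Put $\varphi(I)=\Phi(N\bar Q(I)/m)-\Phi(N\bar Q'(I)/m)$ and $\kappa=2L\sqrt{N/m}$. By (3), $|\varphi(I)|\le\kappa\sqrt{\nu(I)}$.

*Deleting one point.* Let $x_1<x_2<\cdots$ be any subset of the sample. We claim that deleting $x_i$ changes $T_\varphi$ by at most
$$6\kappa\sqrt{\nu(J)},\qquad J=(x_{i-m},x_{i+m}],\tag{11}$$
where points with indices out of range are read as $\pm\infty$.

For $0\le\theta\le1$ put $g_\theta=(1-\theta)\sqrt{f_{\bar Q'}}+\theta\sqrt{f_{\bar Q}}$, and define
$$\mu(I)=\int_Ig_\theta^2,\qquad\sigma(I)=\int_Ig_\theta\big(\sqrt{f_{\bar Q}}-\sqrt{f_{\bar Q'}}\big),\qquad a(t)=\frac{2N}m\Phi'\Big(\frac{Nt}m\Big).$$
Then $\varphi(I)=\int_0^1a(\mu(I))\sigma(I)\,d\theta$, and
$$|\sigma(I)|\le\sqrt{\mu(I)\nu(I)},\qquad|a(t)|\le\kappa t^{-1/2},\qquad|a'(t)|\le\kappa t^{-3/2}.$$
It suffices to prove (11) for the interval function $a(\mu(I))\sigma(I)$ with $\theta$ fixed.

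Let $I_l^-=(x_{i-l},x_i]$ and $I_k^+=(x_i,x_{i+k}]$, with $\mu$-masses $\alpha_l$ and $\beta_k$. The windows that disappear are the $I_l^-\cup I_k^+$ with $l+k=m$. The new ones are those with $l+k=m+1$ and $l,k\ge1$. In both cases only those whose endpoints exist are counted. Write the term of each window as
$$a(\alpha_l+\beta_k)\sigma(I_l^-)+a(\alpha_l+\beta_k)\sigma(I_k^+),$$
and consider the first summands. They vanish for $l=0$. For $l\ge1$, pair the old window $(l,m-l)$ with the new window $(l,m+1-l)$. At most one window is left unpaired, namely an old one ending at $+\infty$, and it contributes at most $\kappa\sqrt{\nu(J)}$. The pair with index $l$ contributes at most
$$2\kappa\sqrt{\nu(J)}\,\Big\{\Big(\frac{\alpha_l}{\alpha_l+\beta_{m-l}}\Big)^{1/2}-\Big(\frac{\alpha_l}{\alpha_l+\beta_{m+1-l}}\Big)^{1/2}\Big\}.$$
Since $\alpha_l\ge\alpha_{l-1}$, the second square root for $l$ is at least the first square root for $l-1$. So the expressions in braces sum to at most $1$, and the first summands contribute at most $3\kappa\sqrt{\nu(J)}$. The second summands are handled symmetrically, which proves (11).

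*Deleting many points.* Partition $\mathbb R$ into consecutive intervals $C_1,C_2,\dots$, called cells. Each contains exactly $m$ sample points, except that the last may contain fewer. Let $C_l^*$ be the union of the cells with index within $2$ of $l$. Given a set of points to be deleted, call a cell *heavy* if it contains at least $m/2$ of them, and *light* otherwise.

First make the deletions in the light cells, one point at a time. During this stage every cell but the last keeps more than $m/2$ points. So the interval $J$ in (11) lies in $C_l^*$ when the deleted point is in $C_l$, and the change is at most $6\kappa\sqrt{\nu(C_l^*)}$.

Then make all the deletions in the heavy cells at once. Only windows whose closure meets a heavy cell appear or disappear. Let $W$ be such a window. Its interior contains $m-1$ points of the set to which it belongs, so it cannot contain two whole light cells, the last cell aside. Hence $W$ is covered by the sets $C_l^*$ for which $C_l$ is heavy and meets the closure of $W$. Thus $|\varphi(W)|$ is at most the sum of $\kappa\sqrt{\nu(C_l^*)}$ over these $l$. Each cell meets the closures of at most $2m$ old and $2m$ new windows. So this stage changes $T_\varphi$ by at most
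$$4m\kappa\sum_{C_l\text{ heavy}}\sqrt{\nu(C_l^*)}.$$

A heavy cell contains at least $m/2$ deleted points. Therefore Lemma 2 applies with $c_i=8\kappa\sqrt{\nu(C_l^*)}$ for $x_i\in C_l$, and
$$\Sigma\le64\kappa^2\cdot5m\,\nu(\mathbb R)\le CL^2n\,h^2(Q,Q').$$
The lemma follows from (5), applied to $\pm\varphi$. $\square$

**Proof of Theorem 3.** If $\gamma=1/2$, let $\Phi=\Psi$. Otherwise let $\Phi=\Psi$ on $[1/4,\infty)$, and on $(0,1/4)$ let $\Phi$ be the second-order Taylor polynomial of $\Psi$ at $1/4$. In both cases $\Phi$ satisfies the conditions of Lemmas 1 and 5, with $L$ absolute. In the second case $\Delta_\Phi=\Delta_\Psi$ on all of $\mathcal P$ unless some $d_j<1/2$. By (1), this exception has probability at most $N(\sqrt e/2)^m\le1/n$.

We use the following consequence of generic chaining and the majorizing measure theorem (Talagrand (2014), chapter 2). Let $Y$ be a separable process, indexed by a subset of a Hilbert space, such that $\Pr(|Y_f-Y_g|\ge t)\le2\exp\{-t^2/(\sigma^2\|f-g\|^2)\}$. Then, for $x\ge1$, with probability at least $1-2e^{-x}$,
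$$\sup_{f,g}|Y_f-Y_g|\le C\sigma\big(\text{Gaussian width}+\sqrt x\cdot\text{diameter}\big).$$
The process $Y_\Phi$ is continuous in $h$ and vanishes at $P_0$. By Lemma 5, this result applies to it with $\sigma=C\sqrt n$.

Put $r^2=\delta_n^2+b^2+(m+t)/n$. For $i=1,2,\dots$, apply the result to the ball of radius $2^ir$ about $P_0$, with $x=t+2i$. With probability at least $1-e^{-t}$, for all $i$,
$$\sup_{h(P_0,Q)\le2^ir}Y_\Phi(Q)\le C\sqrt n\,2^ir\big(\sqrt n\,\delta_n+\sqrt{t+2i}\big)\le Cnr^2\,2^i\sqrt i .$$
Suppose that this event occurs, that $\Delta_\Phi=\Delta_\Psi$, and that $2^{i-1}r<h(P_0,\hat P)\le2^ir$. Then (2) and Lemma 1 give $c\,4^i\le C2^i\sqrt i$. So $i$ is bounded by a constant depending only on $K_2$, which proves the first claim.

Under $A_1$ with $p<2$, Dudley's entropy bound gives $G(\delta)\le C\delta^{1-p/2}$, so we may take $\delta_n=Cn^{-1/(2+p)}$. The second claim follows by integrating the tail bound, since $h^2\le2$. $\square$

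**Proof of Theorem 4.** (i) For $s>1/2$, the set $\{f:\int f=1,\ \|f\|_s\le1\}$ has $L^2$ metric entropy $O(\eta^{-1/s})$ (see Birgé and Massart (2000)). On $\mathcal B_s$ the distance $h$ is at most the $L^2$ distance. So $A_1$ holds with $p=1/s$.

Let $\Pi$ denote averaging over the cells of a partition of $[0,1)$ into intervals of $P_0$-probability at most $w$. These intervals have length at most $2w$, and $\chi_J$ has at most three jumps. Hence
$$\|\chi_J-\Pi\chi_J\|_1\le C\min(|J|,w)\le C|J|^{1-s}w^s .$$
It follows that $h^2(f,\Pi f)\le\|f-\Pi f\|_1\le Cw^s$ for all $f\in\mathcal B_s$. So $A_2$ holds with $K_2=1$ and $b^2=C(m/n)^s$. The first case of (i) now follows from Theorem 3, and the second from Theorem 1.

(ii) The idea is to choose a true density that uses the whole norm. A competitor then has room for peaks at the near ties only if it is far from that density.

Define $\varepsilon_1$ and $k_1$ by $k_1=n\varepsilon_1^m=(n/\varepsilon_1)^{1-s}$, so that $k_1=n^{1-ms/(m+1-s)}$. Let $k=\lfloor c_2k_1\rfloor$, where $c_2\le c_0$ is a small constant. Choose a power of two $\ell$ such that $\tau=\ell^s$ satisfies $c_0k/4\le n\tau^2\le c_0k$. The condition on $s$ gives $k_1/n^{1/(2s+1)}\to\infty$. Hence, for large $n$,
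$$1/\ell\le n\tau^2.\tag{12}$$
Let $f_0=1+\tau\sum_{|J|=\ell}\chi_J$. Then $\|f_0\|_s=1$.

Apply Lemma 4 with $g=1$, $a=1$ and $\varepsilon=\varepsilon_1$. The indicator of a dyadic interval of length $\lambda$ has $\|\cdot\|_s\le C\lambda^{1-s}$. So $\|f_{Q_B}\|_s\le Ck\lambda^{1-s}\le Cc_2$, and $Q_B\in\mathcal B_s$ if $c_2$ is small. Thus, with probability tending to one,
$$S_n(\hat P)-S_n(P_0)\ge c_1k-1.$$
Put $\theta=(\log n)^{-3}$. We shall show that
$$\sup\big\{S_n(Q)-S_n(P_0):Q\in\mathcal B_s,\ h(P_0,Q)\le\theta\tau\big\}=o_P(k_1).\tag{13}$$
Then $h(P_0,\hat P)>\theta\tau$ with probability tending to one, which proves (ii).

Let $Q$ be as in (13), and write $f_Q-f_0=\sum_Jb_J\chi_J$. Since $\|f_Q-f_0\|_1\le2\theta\tau$,
$$\sum_{|J|=2^{-i}}|J|\,|b_J|\le2\theta\tau\qquad\text{for every }i.\tag{14}$$
In particular, the intervals of length $\ell$ contribute at least $1-2\theta$ to $\|f_Q\|_s$. Therefore
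$$\sum_{|J|<\ell}|J|^{1-s}|b_J|\le2\theta.\tag{15}$$

Put $\varepsilon=\varepsilon_1(\log n)^{-2}$, and note that $\varepsilon/n<\ell$. Write $Q(W_j)/P_0(W_j)=1+x_j+y_j$, where $x_j$ comes from the terms with $|J|\ge\varepsilon/n$ and $y_j$ from the others. Adding the former terms to $f_0$ gives a dyadic average of $f_Q$, so $x_j\ge-1$. Use $\log r\le r-1$ when $d_j\ge\varepsilon$, and $Q(W_j)\le1$ otherwise. This gives
$$S_n(Q)-S_n(P_0)\le\sum_jx_j+\sum_{d_j\ge\varepsilon}|y_j|+\sum_{d_j<\varepsilon}\log\frac e{P_0(W_j)}.$$
The last sum does not depend on $Q$. By (1), its mean is at most $Cn\varepsilon^m\log n=o(k_1)$. By (15), the middle sum is at most
$$\frac N\varepsilon\sum_{|J|<\varepsilon/n}|J|\,|b_J|\le C\theta(n/\varepsilon)^{1-s}\le C\theta k_1\log n=o(k_1).$$

The first sum equals $\sum_{|J|\ge\varepsilon/n}b_JV_J$, where $V_J$ is the sum over $j$ of the $P_0$-averages of $\chi_J/f_0$ on $W_j$. The step function $\chi_J/f_0$ is bounded by $2$, has $P_0$-mean zero, and has at most $3+2|J|/\ell$ jumps. Its average on a window without a jump equals its value at a vertex. Hence
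$$V_J=\sum_{i=1}^n(\chi_J/f_0)(\xi_i)+O(1+|J|/\ell).$$
There are at most $2n/\varepsilon$ intervals $J$ with $|J|\ge\varepsilon/n$. By Bernstein's inequality, with probability tending to one, all of them satisfy
$$|V_J|\le C\log n\,\big(\sqrt{n|J|}+1+|J|/\ell\big).$$
On this event, by (14) and (12), the terms with $|J|\ge\ell$ sum to at most
$$C\theta\tau\log n\,\Big(\sqrt{n/\ell}+\frac{\log n}\ell\Big)\le C\theta n\tau^2\log n .$$
By (15) and (12), those with $\varepsilon/n\le|J|<\ell$ sum to at most
$$C\theta\log n\,\Big(\tau\sqrt{n/\ell}+(n/\varepsilon)^{1-s}\Big)\le C\theta k_1(\log n)^2 .$$
Both bounds are $o(k_1)$, and (13) follows. $\square$

## References

[1] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425-517.

[2] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, **65**, 181-237.

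[3] Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, **97**, 113-150.

[4] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, **16**, 1-36.

[5] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, **42**, 2340-2381.

[6] Cheng, R.C.H. and Amin, N.A.K. (1983). Estimating parameters in continuous univariate distributions with a shifted origin. *J. R. Statist. Soc. B*, **45**, 394-403.

[7] Ekström, M. (1997). Generalized maximum spacing estimators. *Research Report No. 6*, Dept. of Mathematical Statistics, Umeå University.

[8] Ekström, M. (2001). Consistency of generalized maximum spacing estimates. *Scand. J. Statist.*, **28**, 343-354. (The remark cited from section 3 refers to the Umeå University report version.)

[9] Ekström, M., Mirakhmedov, S.M. and Jammalamadaka, S.R. (2020). A class of asymptotically efficient estimators based on sample spacings. *TEST*, **29**, 617-636.

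[10] Ghosh, K. and Jammalamadaka, S.R. (2001). A general estimation method using spacings. *J. Statist. Plann. Inference*, **93**, 71-82.

[11] Kaji, T. (2026). The Hellinger bounds on the Kullback-Leibler divergence and the Bernstein norm. arXiv:2601.17860.

[12] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38-53.

[13] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, **30**, 307-358.

[14] Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, **6**, 556-571.

[15] Ranneby, B. (1984). The maximum spacing method. An estimation method related to the maximum likelihood method. *Scand. J. Statist.*, **11**, 93-112.

[16] Ranneby, B. and Ekström, M. (1997). Maximum spacing estimates based on different metrics. *Research Report No. 5*, Dept. of Mathematical Statistics, Umeå University.

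[17] Roeder, K. (1990). Density estimation with confidence sets exemplified by superclusters and voids in the galaxies. *J. Amer. Statist. Assoc.*, **85**, 617-624.

[18] Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.*, **51**, 1232-1240.

[19] Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.*, **28**, 416-461.

[20] Shao, Y. and Hahn, M.G. (1999). Strong consistency of the maximum product of spacings estimates with applications in nonparametrics and in estimation of unimodal densities. *Ann. Inst. Statist. Math.*, **51**, 31-49.

[21] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

[22] van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.*, **21**, 14-44.

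[23] Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339-362.
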